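# Non-iterative Modal Description Logics on Constant Domains: Decidability Transfer and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal description logics over neighbourhood models describe what agents know, ought to do, or can enforce about a domain of objects. Their decidability has been studied system by system, and mostly with varying domains. We treat constant domains for all *non-iterative* modal logics $\mathbf L$, those axiomatised without nested modal operators. Concept names may be rigid, while roles are not. First, we show that the combination of $\mathbf L$ with $\mathcal{ALC}$ is decidable, even under global axioms, if and only if $\mathbf L$ is. The same holds for $\mathcal{ALCQI}$, $\mathcal{ALCQO}$, $\mathcal{ALCIO}$, and the monodic guarded and equality-free two-variable fragments. For finitely axiomatised $\mathbf L$ these problems are in N3ExpTime, and some such $\mathbf L$ attains this bound. We then show that the transfer fails for $\mathcal{ALCQIO}$. We identify a propositional problem whose decidability is equivalent to that of reasoning under global axioms in $\mathcal{ALCQIO}$ and in the monodic two-variable fragment with counting. This problem is decidable for every combination of the axioms M, C, N, T, D, P and Q, for the conditional logic CK, and for coalition logic.

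## 1. Introduction

Many logics of belief, obligation, agency and coalitional power reject principles that hold in every relational model. They are interpreted instead on *neighbourhood models*, where each world carries its own collection of necessary propositions [15]. Applications choose different axioms, so there is an open-ended family of such logics. Most of them are *non-iterative*: their axioms do not nest modal operators. Lewis [6] dealt with the propositional family at once, by proving that every finitely axiomatised non-iterative logic is decidable.

Combinations with description logics have been studied case by case. Dalmonte, Mazzullo and Ozaki [1] gave tableaux for $\mathcal{ALC}$ over the systems E, M, C and N with varying domains. They left constant domains open, and proposed epistemic, deontic and coalitional extensions as further work. With Troquard [3], they extended the varying domain procedures to 39 systems. For constant domains, E and M were reduced to relational semantics [2, 3]. Tableaux were also proposed for monotone and coalitional operators [4, 5], although [1] points out that their model constructions are not spelled out. On relational frames, Wolter and Zakharyaschev [9] established decidability of *monodic* fragments for a range of standard systems. Recent work adds counting and non-rigid names [12, 13], which make global reasoning on constant domains undecidable already for K [12].

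In this paper, we prove a counterpart of Lewis's theorem for modal description logics and determine where it stops. All results concern non-iterative logics $\mathbf L$ on constant domain neighbourhood models, without rigid roles.

- Decidability of $\mathbf L$ transfers to its combination with any decidable language in which unnamed objects can be duplicated, even under global axioms (Theorem 3). This covers $\mathcal{ALC}$ with any two of number restrictions, inverse roles and nominals.
- For these description logics and finitely axiomatised $\mathbf L$, the problem is in N3ExpTime. For some such $\mathbf L$ it is N3ExpTime-hard already with $\mathcal{ALC}$ (Corollary 4, Theorem 5).
- With all three features, global reasoning is decidable exactly when a propositional *repetition problem* for $\mathbf L$ is (Theorem 7). This holds for the 39 systems of [3], for CK and for coalition logic (Theorem 8). It fails for some finitely axiomatised $\mathbf L$ (Theorem 9).

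The obstacle described in [1] is that an object introduced at one world must be given a correct behaviour at all the others. We avoid constructing such behaviours. We take as worlds *all* arrangements of the objects into admissible patterns of types, and choose the neighbourhoods afterwards. By compactness, this choice only has to be checked on finitely many objects at a time.

Several tools come from earlier work. Lemma 1 is a form of the propositional arguments of Lewis [6] and Surendonk [7]; see also [8]. Surrogates and quasimodels come from [9, 10], and duplication of objects in the presence of equality from [11]. Multiplicities of types and Dickson's lemma are used for relational models in [12, 13].

## 2. Preliminaries

We introduce the modal logics first, and then the syntax and semantics of their combinations with description logics.

**Modal logics.** Let $\Lambda$ be a decidable set of operators, each with a positive arity. A *frame* $(W,\mathcal N)$ assigns a set $\mathcal N_\heartsuit(w)\subseteq(2^W)^k$ to each $k$-ary $\heartsuit\in\Lambda$ and each $w\in W$. A formula $\heartsuit(\gamma_1,\dots,\gamma_k)$ is true at $w$ if the tuple of truth sets of its arguments belongs to $\mathcal N_\heartsuit(w)$.

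A propositional modal formula is *non-iterative* if no operator occurs in the scope of an operator. Throughout, $\mathbf L$ is a set of non-iterative axioms, and an *$\mathbf L$-frame* is a frame validating them. We call $\mathbf L$ *decidable* if satisfiability of propositional modal formulas on $\mathbf L$-frames is decidable. It is *finitely axiomatised* if $\Lambda$ and $\mathbf L$ are finite, in which case it is decidable [6].

The following will be called the *standard logics*.

- Finitely many unary boxes, each with any selection of the axioms
$$\begin{gathered}\mathrm M:\Box(p\wedge q)\to\Box p,\qquad \mathrm C:\Box p\wedge\Box q\to\Box(p\wedge q),\qquad \mathrm N:\Box\top,\\ \mathrm T:\Box p\to p,\qquad \mathrm D:\Box p\to\neg\Box\neg p,\qquad \mathrm P:\neg\Box\bot,\qquad \mathrm Q:\neg\Box\top.\end{gathered}$$
- The conditional logic CK [15]. It has a binary operator satisfying M, C and N in its second argument.
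- Coalition logic [14], over a finite non-empty set $\mathit{Ag}$ of agents. It has a box $[G]$ satisfying M, N and P for each $G\subseteq \mathit{Ag}$. Its further axioms are $\neg[\emptyset]\neg p\to[\mathit{Ag}]p$ and, for disjoint $G,H$, $[G]p\wedge[H]q\to[G\cup H](p\wedge q)$.

**Syntax.** Concepts and formulas of modal $\mathcal{ALC}$ are given by
$$C::=A\mid\neg C\mid C\sqcap C\mid\exists r.C\mid\heartsuit(C,\dots,C),\qquad \varphi::=C\sqsubseteq C\mid\neg\varphi\mid\varphi\wedge\varphi\mid\heartsuit(\varphi,\dots,\varphi).$$
With unary boxes, this is the language of [1]. The letters $\mathcal Q$, $\mathcal I$ and $\mathcal O$ add number restrictions ${\le}n\,r.C$, inverse roles $r^-$ and nominals $\{c\}$.

We work in a more general first-order setting, with equality and constants but no function symbols. A *base language* $\mathcal B$ is a decidable set of non-modal formulas with at most $x$ free, closed under the Boolean connectives and $\exists x$. It must contain all nullary atoms, all unary atoms $A(x)$, and $x=c$ for each constant $c$ that it uses. Examples are:

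- the closure of the standard translations of the concepts of any of the above description logics;
- the two-variable fragment without equality and constants;
- the two-variable fragment $\mathcal C^2$ with counting, equality and constants;
- the guarded fragment with equality and constants.

Satisfiability is in NExpTime for $\mathcal C^2$ [19], which includes the first two examples. It is in 2ExpTime for the guarded fragment [18].

A first-order modal formula is *monodic* if each subformula $\heartsuit(\gamma_1,\dots,\gamma_k)$ has at most one free variable. The *surrogate* $\bar\gamma$ of such a formula $\gamma$ replaces its outermost modal subformulas by atoms with fresh unary or nullary predicates. A monodic sentence is *over $\mathcal B$* if its surrogate, and those of all arguments of its modal subformulas, lie in $\mathcal B$ once the free variable is renamed to $x$. The standard translation turns formulas of a modal description logic into monodic sentences over its base language.

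**Semantics.** Some unary predicates (concept names) may be declared *rigid*. A *model* consists of an $\mathbf L$-frame, a non-empty domain $\Delta$, and a first-order structure on $\Delta$ for each world. Constants and rigid predicates have the same interpretation at all worlds. Modal operators are evaluated as above, with truth sets taken under the current variable assignment.

A pair $(\varphi,\psi)$ of sentences is *satisfiable* if some model makes $\varphi$ true at one world and $\psi$ true at all worlds. The *global $\mathbf L_{\mathcal B}$ satisfiability problem* asks this for monodic sentences over $\mathcal B$. The *$\mathbf L_{\mathcal B}$ satisfiability problem* is the case $\psi=\top$. For description logics, inputs are written in description logic syntax. None of our lower bounds uses rigid predicates.

## 3. Quasimodels for Constant Domains

In this section, we characterise satisfiability by the numbers of objects of each type that worlds contain. We begin with the neighbourhoods of a single world.

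Let $v\in V$. An *$\mathbf L$-neighbourhood at $v$* is a family of relations $N_\heartsuit\subseteq(2^V)^k$ that makes every axiom true at $v$, under every valuation in $V$. This is well defined because the axioms are non-iterative. A frame is an $\mathbf L$-frame iff each $\mathcal N(w)$ is an $\mathbf L$-neighbourhood at $w$.

A *literal over $V$* is an expression $\heartsuit(\alpha_1,\dots,\alpha_k)$, with $\alpha_j\subseteq V$, or its negation. A set of literals is *consistent at $v$* if some $\mathbf L$-neighbourhood at $v$ satisfies it.

**Lemma 1.** *Let $h\colon V\to V'$ and $v\in V$. Let $\Gamma$ be a set of literals over $V'$, and obtain $h^{-1}\Gamma$ by replacing each argument by its preimage.*

1. *If $h^{-1}\Gamma$ is consistent at $v$, then $\Gamma$ is consistent at $h(v)$.*
2. *If $h$ is onto, the converse holds too.*
3. *A set of literals is consistent at a point iff all its finite subsets are.*
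4. *Every $\mathbf L$-neighbourhood at $v$ extends to an $\mathbf L$-frame on $V$.*
5. *Consistency of finitely many literals over a finite set reduces to satisfiability of a non-iterative formula on $\mathbf L$-frames.*

*Proof.* (1) Given $N$ at $v$, put $(\alpha_1,\dots,\alpha_k)$ in $N'_\heartsuit$ iff $(h^{-1}\alpha_1,\dots,h^{-1}\alpha_k)\in N_\heartsuit$. Preimages commute with Boolean operations, and $v\in h^{-1}\alpha$ iff $h(v)\in\alpha$. Hence $N'$ is an $\mathbf L$-neighbourhood at $h(v)$, and it satisfies $\Gamma$ if $N$ satisfies $h^{-1}\Gamma$.

(2) Apply (1) to a right inverse of $h$ that sends $h(v)$ to $v$.

(3) Regard the positive literals as propositional variables. Each axiom, under each valuation, is a propositional constraint on finitely many of them. Now apply propositional compactness.

(4) For each $u\ne v$, apply the construction in (1) to the constant map with value $u$.

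(5) Choose Boolean formulas $a_u$, for $u\in V$, that are satisfiable, mutually exclusive and jointly exhaustive. Replace each argument $\alpha$ by $\bigvee_{u\in\alpha}a_u$, and conjoin the resulting literals with $a_v$. A model of this formula gives consistency at $v$ by (1). The converse follows from (4). ∎

Fix a pair $(\varphi,\psi)$. Let $\Sigma$ consist of:

- the sentence $\varphi$;
- the modal subformulas of $\varphi,\psi$ and their arguments, with the free variable renamed to $x$;
- the *rigid atoms* $x=c$ and $A(x)$, for the constants $c$ and rigid predicates $A$ in $\varphi,\psi$.

A *type* is a subset of $\Sigma$, and $\mathit{Tp}$ is the set of types. The *colour* of a type is the set of its rigid atoms. A type or colour is *named* if it contains some $x=c$. In a first-order structure, the type of an element consists of those $\gamma\in\Sigma$ whose surrogate it satisfies. We view each world of a model as such a structure, interpreting the fresh predicates by the formulas that they replace.

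Let $Y$ be a set, $S\subseteq\mathit{Tp}^Y$ and $f\in S$. Write $\|\gamma,y\|=\{g\in S\mid\gamma\in g(y)\}$. For each $y\in Y$ and $\heartsuit(\gamma_1,\dots,\gamma_k)\in\Sigma$, take the literal
$$\heartsuit(\|\gamma_1,y\|,\dots,\|\gamma_k,y\|)$$
if the formula belongs to $f(y)$, and its negation otherwise. Call the resulting set $\Gamma(f,S)$. We say that $S$ *supports* $f$ if $\Gamma(f,S)$ is consistent at $f$.

Lemma 1(1) has two consequences.

- **(S1)** In a model, choose objects $d_y$ for $y\in Y$, and let $g_w(y)$ be the type of $d_y$ at $w$. A set $S$ that contains all the maps $g_w$ supports each of them.
- **(S2)** Let $S$ support $f$, and let $h\colon Y'\to Y$. If $S'\subseteq\mathit{Tp}^{Y'}$ contains $g\circ h$ for all $g\in S$, then $S'$ supports $f\circ h$.

For these, apply the lemma to $w\mapsto g_w$ and to $g\mapsto g\circ h$, respectively.

A *census* is a function $q\colon\mathit{Tp}\to\mathbb N\cup\{\omega\}$. The census of a structure counts its elements of each type, with $\omega$ standing for any infinite number. A census is *realisable* if it is the census of a structure satisfying $\bar\psi$. By the Löwenheim–Skolem theorem, that structure can be taken countable.

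A *finite map* is a function $f\colon Y\to\mathit{Tp}$ with $Y$ finite and non-empty. It *fits* $q$ if $|f^{-1}(t)|\le q(t)$ for all $t$. For a set $\mathfrak Q$ of censuses, $S_{\mathfrak Q}(f)$ is the set of all $g\colon Y\to\mathit{Tp}$ that fit some member of $\mathfrak Q$ and give each $y$ the same colour as $f$ does.

**Definition 1.** A *quasimodel* for $(\varphi,\psi)$ is a set $\mathfrak Q$ of realisable censuses such that:

- **(Q1)** for each colour, the sum of $q(t)$ over the types of that colour is the same for all $q\in\mathfrak Q$;
- **(Q2)** $q(t)>0$ for some $q\in\mathfrak Q$ and some $t$ containing $\varphi$;
- **(Q3)** every finite map $f$ that fits a member of $\mathfrak Q$ is supported by $S_{\mathfrak Q}(f)$.

**Theorem 2.** *The pair $(\varphi,\psi)$ is satisfiable iff it has a quasimodel. A quasimodel whose censuses have infinite sum yields a model with infinite domain.*

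*Proof.* ($\Rightarrow$) Take the censuses of the worlds of a model. They are realisable and satisfy (Q2). They satisfy (Q1) because an object has the same colour at all worlds. If $f$ fits the census of $w$, choose distinct objects $d_y$ of type $f(y)$ at $w$. Then (S1) gives (Q3).

($\Leftarrow$) Let $\Delta$ be a countable coloured set, with as many elements of each colour as (Q1) prescribes. Let $W$ consist of all colour-respecting maps $f\colon\Delta\to\mathit{Tp}$ whose census $t\mapsto|f^{-1}(t)|$ is in $\mathfrak Q$. Every member of $\mathfrak Q$ arises in this way.

For each $f\in W$, transport a countable structure realising its census along a bijection. This gives a structure $\mathfrak A_f\models\bar\psi$ on $\Delta$ in which each $d$ has type $f(d)$. As colours are respected, these structures agree on constants and rigid predicates.

**Claim 2.1.** *$W$ supports every $f\in W$.*

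*Proof of Claim.* Let $Y\subseteq\Delta$ be finite and non-empty. Restriction to $Y$ maps $W$ into $S_{\mathfrak Q}(f|_Y)$, and this map is onto. Indeed, suppose that $g\in S_{\mathfrak Q}(f|_Y)$ fits $q\in\mathfrak Q$. For each colour, the number of objects outside $Y$ equals the number of places in $q$ that $g$ leaves unused. So $g$ extends to a member of $W$ with census $q$.

By (Q3) and Lemma 1(2), the literals of $\Gamma(f,W)$ that concern $Y$ are consistent at $f$. By Lemma 1(3), so is all of $\Gamma(f,W)$. ∎

Let $\mathcal N(f)$ be an $\mathbf L$-neighbourhood at $f$ satisfying $\Gamma(f,W)$, and attach $\mathfrak A_f$ to the world $f$. This defines a model.

By induction, every subformula of $\varphi,\psi$ agrees with its surrogate at every world and under every assignment. Only the modal case needs checking. Suppose the free variable of $\heartsuit(\gamma_1,\dots,\gamma_k)$ is assigned $d$, taking any $d$ if there is no free variable. By the induction hypothesis, the truth set of $\gamma_j$ is $\|\gamma_j,d\|$. By the choice of $\mathcal N(f)$, the formula holds at $f$ iff it belongs to $f(d)$, that is, iff its surrogate holds.

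Thus $\psi$ holds everywhere, and $\varphi$ holds somewhere by (Q2). ∎

## 4. Reasoning in Languages with Duplication

Condition (Q3) concerns infinitely many maps. We now show that one map per census suffices when the base language cannot bound the number of unnamed objects of a type.

**Definition 2.** A base language $\mathcal B$ *admits duplication* if, for each countable structure $\mathfrak A$ of finite signature, there are a countable structure $\mathfrak A'$ and a map $\pi$ from $\mathfrak A'$ onto $\mathfrak A$ such that:

- $d$ and $\pi(d)$ always satisfy the same $\mathcal B$-formulas of that signature;
- each element of $\mathfrak A$ not denoted by a constant has infinitely many preimages.

The following familiar constructions establish this property. In each, there are countably many copies of every unnamed element and one copy of every named element.

- For $\mathcal{ALC}$ and $\mathcal{ALCQI}$, which have no constants, take a disjoint union of copies of $\mathfrak A$.
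- For $\mathcal{ALCQO}$, add the copies to $\mathfrak A$, giving each the concept names and outgoing edges of its original and no incoming edges.
- For $\mathcal{ALCIO}$ and the equality-free two-variable fragment, interpret every predicate by its preimage under $\pi$.
- For the guarded fragment, glue copies of $\mathfrak A$ along the named elements. The restrictions of $\pi$ to the individual copies form a guarded bisimulation.

**Theorem 3 (Transfer).** *Let $\mathbf L$ be non-iterative. Let $\mathcal B$ admit duplication and have a decidable satisfiability problem. The following are equivalent:*

1. *$\mathbf L$ is decidable;*
2. *$\mathbf L_{\mathcal B}$ satisfiability is decidable;*
3. *global $\mathbf L_{\mathcal B}$ satisfiability is decidable.*

*Proof.* Clearly (3) implies (2). For (2) implies (1), replace each propositional variable $p$ by $\forall x\,A_p(x)$, that is, by $\top\sqsubseteq A_p$.

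Assume (1). For $U\subseteq\mathit{Tp}$, let $q_U$ take the value $1$ on the named types of $U$, the value $\omega$ on its other types, and $0$ outside $U$. By duplication, $q_U$ is realisable iff some structure satisfying $\bar\psi$ has exactly the types in $U$. The latter condition is expressed by a $\mathcal B$-sentence of exponential size, so it is decidable. Let $\iota_U\colon U\to\mathit{Tp}$ be the inclusion.

**Claim 3.1.** *The pair $(\varphi,\psi)$ is satisfiable iff some set $\mathfrak Q$ of realisable censuses of the form $q_U$ satisfies (Q1), (Q2) and the following: $S_{\mathfrak Q}(\iota_U)$ supports $\iota_U$ whenever $q_U\in\mathfrak Q$.*

*Proof of Claim.* Given a model, let $U$ range over the sets of types realised at its worlds. The same colours occur at every world. Each has total $1$ in $q_U$ if it is named and $\omega$ otherwise, so (Q1) holds. Realisability and (Q2) are immediate. For the last condition, choose one object of each type in $U$ at a world realising $U$, and apply (S1).

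Conversely, we verify (Q3). Let $f$ fit $q_U\in\mathfrak Q$, and view it as a map into $U$. Suppose that $g\in S_{\mathfrak Q}(\iota_U)$ fits $q_{U'}\in\mathfrak Q$. Then $g\circ f$ takes values in $U'$ and has the same colours as $f$. In particular, it takes each named type at most once, and so it fits $q_{U'}$. Thus $g\circ f\in S_{\mathfrak Q}(f)$. By (S2), $S_{\mathfrak Q}(f)$ supports $\iota_U\circ f=f$. Now apply Theorem 2. ∎

There are finitely many candidates for $\mathfrak Q$, and Lemma 1(5) decides the support conditions. ∎

**Corollary 4.** *Let $\mathbf L$ be finitely axiomatised and non-iterative. Global $\mathbf L_{\mathcal B}$ satisfiability is in N3ExpTime when $\mathcal B$ is $\mathcal{ALC}$, $\mathcal{ALCQI}$, $\mathcal{ALCQO}$, $\mathcal{ALCIO}$, the guarded fragment, or the two-variable fragment without equality and constants.*

*Proof.* There are doubly exponentially many sets $U$, and each realisability test takes at most triply exponential time. Guess $\mathfrak Q$. Each set $S=S_{\mathfrak Q}(\iota_U)$ has at most $|\mathit{Tp}|^{|\mathit{Tp}|}$ members, which is doubly exponential. Since $\mathbf L$ is fixed, a neighbourhood over $S$ can be guessed, and checked against all valuations of the axioms, in time $2^{O(|S|)}$. ∎

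In particular, the four logics of [1] and the 39 logics of [3] are decidable over $\mathcal{ALC}$ with constant domains.

The result does not come from a finite model property. With the axioms M, C, N and P, the global axiom $(A\sqsubseteq\Box A)\wedge\neg(\Box A\sqsubseteq A)$ is satisfiable on the successor frame over $\mathbb N$. It is satisfiable on no finite frame, since such a frame is a serial relational one and $A$ must grow strictly along every edge.

We next show that the bound in Corollary 4 cannot be improved in general.

**Theorem 5.** *There is a finitely axiomatised non-iterative $\mathbf L$, with operators of arity at most three, for which $\mathbf L_{\mathcal{ALC}}$ satisfiability is N3ExpTime-complete.*

*Proof.* Only hardness remains to be shown. By the standard encoding of Turing machines (cf. [20]), there is a fixed tiling system for which the following problem is N3ExpTime-hard. Given tiles $\tau_1,\dots,\tau_n$, can the square of side $2^{2^{2^n}}$ be tiled with a bottom row beginning $\tau_1\cdots\tau_n$?

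At a fixed world, we read operators as relations between subsets of $W$, and axioms as universal statements about these relations. In this proof, $a,b,x,y$ are propositional variables.

For $k\le3$, take unary operators $\mathsf{First}_k,\mathsf{Last}_k$ and a binary operator $\mathsf{Next}_k$. A *$k$-chain* is a sequence of sets $a_1,\dots,a_\ell$ with $\mathsf{First}_k(a_1)$, $\mathsf{Last}_k(a_\ell)$ and $\mathsf{Next}_k(a_i,a_{i+1})$ for all $i<\ell$.

For $k\le2$, take a unary operator $D_k$ and binary operators $B_k^0,B_k^1$. A set $x$ *spells* $u\in\{0,1\}^\ell$ along a $k$-chain if $D_k(x)$ holds and $B_k^{u_i}(a_i,x)$ holds for all $i$. The axioms come in four groups.

*(A1) Ordering words.* For $k\le2$, if $x$ and $y$ spell consecutive binary numbers along a $k$-chain, we require $\mathsf{Next}_{k+1}(x,y)$. To express this, take a deterministic automaton for the successor relation, with initial state $s_0$ and transition function $\delta$. Use a fresh ternary operator $R_s$ for each state $s$ and each $k$, and the axioms
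$$\begin{aligned}
\mathsf{First}_k(a)\wedge B_k^i(a,x)\wedge B_k^j(a,y)&\to R_{\delta(s_0,i,j)}(a,x,y),\\
R_s(a,x,y)\wedge\mathsf{Next}_k(a,b)\wedge B_k^i(b,x)\wedge B_k^j(b,y)&\to R_{\delta(s,i,j)}(b,x,y),\\
R_s(a,x,y)\wedge\mathsf{Last}_k(a)\wedge D_k(x)\wedge D_k(y)&\to\mathsf{Next}_{k+1}(x,y)\qquad(s\text{ accepting}).
\end{aligned}$$
In the same way, require $\mathsf{First}_{k+1}(x)$ if $x$ spells $0\cdots0$, and $\mathsf{Last}_{k+1}(x)$ if $x$ spells $1\cdots1$.

*(A2) Intersections.* Take $B_1^1(a,x\wedge a)$ and $B_1^0(a,x\wedge\neg a)$, together with
$$\begin{gathered}
\mathsf{First}_1(a)\to H(a,a)\wedge H(a,\neg a),\qquad H(a,x)\wedge\mathsf{Last}_1(a)\to D_1(x),\\
H(a,x)\wedge\mathsf{Next}_1(a,b)\to H(b,x\wedge b)\wedge H(b,x\wedge\neg b).
\end{gathered}$$

*(A3) Unions.* Take $B_2^1(a,x\vee a)$, $B_2^0(a,x\wedge\neg a)$ and $D_2(x)$.

*(A4) Tiles.* Take a binary operator $T_\tau$ and a unary operator $I_\tau$ for each tile $\tau$. Require that exactly one $T_\tau(x,y)$ holds, and that tiles match horizontally and vertically along $\mathsf{Next}_3$. For the bottom row, add
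$$\begin{gathered}
\mathsf{First}_0(a)\wedge\mathsf{First}_3(x)\to J(a,x),\qquad J(a,x)\wedge\mathsf{Next}_0(a,b)\wedge\mathsf{Next}_3(x,y)\to J(b,y),\\
J(a,x)\wedge I_\tau(a)\wedge\mathsf{First}_3(y)\to T_\tau(x,y).
\end{gathered}$$

Finally, there is a box $\Box$ without axioms. The concepts $E_j=\Box^j\top$ have truth sets that do not depend on the object.

Given $\tau_1,\dots,\tau_n$, take concept names $G,X_1,\dots,X_n$. Let $\varphi$ be the conjunction of the usual inclusions making $X_1,\dots,X_n$ count modulo $2^n$ along a serial role, and of
$$\begin{gathered}
\top\sqsubseteq\mathsf{First}_0(E_1)\sqcap\mathsf{Last}_0(E_n)\sqcap D_0(G),\qquad \top\sqsubseteq\mathsf{Next}_0(E_j,E_{j+1})\quad(j<n),\\
\top\sqsubseteq I_{\tau_j}(E_j),\qquad X_j\sqsubseteq B_0^1(E_j,G),\qquad\neg X_j\sqsubseteq B_0^0(E_j,G)\quad(j\le n).
\end{gathered}$$

Suppose that $\varphi$ holds at some world. The truth sets of the $E_j$ form a $0$-chain of length $n$. All counter values occur, so every word of length $n$ is spelled by the truth set of $G$ for some object. By (A1), there is a $1$-chain of length $2^n$.

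By (A2), the complete Boolean intersections of its members spell all words of length $2^n$. They therefore form a $2$-chain of $2^{2^n}$ pairwise disjoint sets. By (A3), the unions of these sets spell all words of length $2^{2^n}$, and so form a $3$-chain of length $2^{2^{2^n}}$. Reading the $T_\tau$ along this chain gives the required tiling. This argument does not need the members of a chain to be distinct.

Conversely, suppose that a tiling exists. Let $\Delta=\{0,1\}^n$, with the evident counter, and let $W=2^\Delta$. Interpret $G$ at $w$ as $w$ itself. Choose distinct sets $e_0=W,e_1,\dots,e_n\subseteq W$ and put $\mathcal N_\Box(w)=\{e_{j-1}\mid 1\le j\le n,\ w\in e_j\}$. Then $E_j$ has truth set $e_j$.

Interpret the remaining operators identically at all worlds. For those other than the $T_\tau$, take the least relations that contain the facts asserted by $\varphi$ and satisfy their Horn axioms. For each $k\le2$, every word is then spelled by exactly one member of $D_k$, and every member spells exactly one word. So there is a unique chain at each level. The $1$-chain lists the truth sets of $G$, the $2$-chain lists the singletons of $W$, and the $3$-chain lists all subsets of $W$, without repetition. Interpreting the $T_\tau$ according to the tiling gives a model of $\varphi$. ∎

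## 5. Reasoning with Nominals, Inverses and Counting

In $\mathcal{ALCQIO}$, the concept $\exists r^-.(\{c\}\sqcap{\le}1\,r.\top)$ has at most one instance at each world, and this instance may vary. Its truth sets for different objects are therefore pairwise disjoint. We show that families of disjoint sets account for all the additional difficulty.

**Definition 3.** Let $\chi$ be a non-iterative propositional formula whose variables are divided into *shared*, *private* and *exclusive* ones. Obtain $\chi_i$ by replacing each private or exclusive variable $p$ by a copy $p^i$, and put $\chi^{(m)}=\chi_1\wedge\dots\wedge\chi_m$.

A truth assignment is *admissible* if it makes at most one copy of each exclusive variable true. We call $\chi^{(m)}$ *admissibly satisfiable* if it is satisfiable on an $\mathbf L$-frame with an admissible assignment at every world. We call $\chi$ *repeatable* if this holds for all $m\ge1$. The *repetition problem for $\mathbf L$* asks whether a given $\chi$ is repeatable.

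We first need a compactness property of models.

**Lemma 6.** *If $(\varphi,\psi)$ has models with arbitrarily large finite domains, it has one with an infinite domain. If satisfiability of non-iterative formulas on $\mathbf L$-frames is decidable, the unsatisfiable pairs are recursively enumerable.*

*Proof.* Use a first-order language with a sort of worlds and a sort of objects. Give an extra world argument to each non-rigid predicate, including the surrogate ones. Let $\Theta$ state that $\bar\psi$ holds at all worlds and $\bar\varphi$ at some world.

For each $m\ge1$, each $S\subseteq\mathit{Tp}^m$ and each $f\in S$ not supported by $S$, add to $\Theta$ the following sentence: there are no objects $d_1,\dots,d_m$ whose tuple of types is $f$ at some world and lies in $S$ at all worlds.

By (S1), a model of $(\varphi,\psi)$ gives a model of $\Theta$ with the same objects. Conversely, the censuses of the worlds in a model of $\Theta$ form a quasimodel $\mathfrak Q$. For (Q3), realise $f$ by distinct objects at some world. Their tuple of types lies in $S_{\mathfrak Q}(f)$ at all worlds, so the added sentences force $S_{\mathfrak Q}(f)$ to support $f$.

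The first assertion now follows from first-order compactness and Theorem 2. Under the hypothesis of the second, $\Theta$ is computable by Lemma 1(5), so its inconsistency is semi-decidable. ∎

**Theorem 7 (Transfer with counting).** *For non-iterative $\mathbf L$, the following are equivalent:*

1. *the repetition problem for $\mathbf L$ is decidable;*
2. *global $\mathbf L_{\mathcal C^2}$ satisfiability is decidable;*
3. *global $\mathbf L_{\mathcal{ALCQIO}}$ satisfiability is decidable.*

*Proof.* The standard translation shows that (2) implies (3).

*(3) implies (1).* Given $\chi$, form a concept $C_\chi$ by replacing each shared or private variable $p$ by a concept name $A_p$, and each exclusive variable $e$ by $\exists r_e^-.(\{c\}\sqcap{\le}1\,r_e.\top)$. Put
$$\varphi=(\top\sqsubseteq C_\chi),\qquad\psi=\bigwedge_{p\text{ shared}}\big((\top\sqsubseteq A_p)\vee(A_p\sqsubseteq\bot)\big).$$

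Any $m$ distinct objects in a model of $(\varphi,\psi)$ witness admissible satisfiability of $\chi^{(m)}$. Conversely, an admissible model of $\chi^{(m)}$ gives a model of $(\varphi,\psi)$ with domain $\{1,\dots,m\}$. Interpret the $A_p$ by the corresponding variables, let $c$ denote $1$, and let $r_e$ contain $(1,i)$ at the worlds where $e^i$ is true.

By Lemma 6, $\chi$ is thus repeatable iff $(\varphi,\psi)$ has a model with infinite domain. This holds iff the pair remains satisfiable after adding to $\varphi$, for a fresh role $s$, the conjuncts
$$\top\sqsubseteq\exists s.\top\sqcap{\le}1\,s^-.\top,\qquad\{c\}\sqsubseteq\neg\exists s^-.\top.$$

*(1) implies (2).* If all variables are shared, repeatability is just satisfiability. So, by Lemma 6, the unsatisfiable pairs are recursively enumerable. We show that the satisfiable pairs are too.

**Claim 7.1.** *If there is a quasimodel, there is a finite one.*

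*Proof of Claim.* Let $\mathfrak Q$ be a quasimodel. Let $\mathfrak Q'$ be its closure in $(\mathbb N\cup\{\omega\})^{\mathit{Tp}}$, where each factor has the order topology. By first-order compactness, limits of realisable censuses are realisable. Condition (Q1) is preserved because addition is continuous. The censuses that a given finite map fits form an open set. Hence a finite map fits a member of $\mathfrak Q'$ iff it fits a member of $\mathfrak Q$.

Order censuses componentwise. Since $\mathfrak Q'$ is closed, it contains the supremum of each of its non-empty chains. So every member lies below a maximal one. The maximal members form an antichain, which is finite by Dickson's lemma for finite products of well-orders.

Take these maximal members, and one census witnessing (Q2). The same finite maps fit this set as fit $\mathfrak Q$. Hence the sets $S_{\mathfrak Q}(f)$ are unchanged, and (Q3) holds. ∎

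**Claim 7.2.** *It is decidable whether a finite set $\mathfrak Q$ of censuses is a quasimodel.*

*Proof of Claim.* Realisability reduces to $\mathcal C^2$ satisfiability. Finite values are expressed by counting quantifiers. The value $\omega$ is expressed by making a fresh binary predicate an injective, non-surjective function on the elements of the type. Conditions (Q1) and (Q2) are directly checkable. Assume that all these tests succeed, and fix $q\in\mathfrak Q$.

Let $Y_0$ have $q(t)$ elements labelled $t$, for each $t$ with $q(t)$ finite. Let $K=\{t\mid q(t)=\omega\}$ and $Y_m=Y_0\cup(K\times\{1,\dots,m\})$. Define $f_m\colon Y_m\to\mathit{Tp}$ by the labels on $Y_0$ and by $f_m(t,i)=t$. Every finite map fitting $q$ has the form $f_m\circ h$ with $h$ injective. By (S2), condition (Q3) therefore holds for $q$ iff $S_{\mathfrak Q}(f_m)$ supports $f_m$ for all $m\ge1$.

We parametrise $S_{\mathfrak Q}(f_m)$ by admissible assignments, uniformly in $m$. Let $k$ bound the sum of the finite values of every census in $\mathfrak Q$. A *plan* consists of:

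- a census $q'\in\mathfrak Q$;
- a map $g_0\colon Y_0\to\mathit{Tp}$ preserving the colours of the labels;
- for each $t\in K$, a list of at most $k$ types with the colour of $t$.

We require each type $t'$ to occur at most $q'(t')$ times in total among the values of $g_0$ and the entries of the lists. There are finitely many plans, and at least one.

Take enough shared variables, and fix a map from their assignments onto the plans. Take exclusive variables $e_{t,j}$ for $t\in K$ and $1\le j\le k$. An admissible assignment selects a plan, and determines an extension $g\colon Y_m\to\mathit{Tp}$ of its $g_0$ as follows.

- If $e_{t,j}^i$ is true for some position $j$ of the list for $t$, then $g(t,i)$ is the entry at the least such position.
- Otherwise, $g(t,i)$ is a type $t'$ with the colour of $t$ and with $q'(t')=\omega$. Such a type exists by (Q1). It is selected by the $i$-th copies of private variables reserved for $t$, in such a way that every choice is possible.

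By admissibility, each list entry is used at most once. Hence $g$ fits $q'$, and $g\in S_{\mathfrak Q}(f_m)$. Conversely, every $g\in S_{\mathfrak Q}(f_m)$ arises in this way. Choose $q'$ that it fits, and list for each $t$, with multiplicity, the values $g(t,i)$ on which $q'$ is finite.

For $y\in Y_0$, the statement $\gamma\in g(y)$ is a Boolean formula in the shared variables. For $y=(t,i)$, it is a Boolean formula in the shared variables and the $i$-th copies, and its form does not depend on $i$ or $m$. So we can compute a non-iterative $\chi$ such that $\chi_i$ asserts $g(y)=f_m(y)$ and the literals for $y$, for all $y\in Y_0\cup(K\times\{i\})$.

If $\chi^{(m)}$ is admissibly satisfiable, map each world to the $g$ that its assignment determines. Lemma 1(1) shows that $S_{\mathfrak Q}(f_m)$ supports $f_m$. Conversely, given such support, Lemma 1(4) provides an $\mathbf L$-frame on $S_{\mathfrak Q}(f_m)$. Give each world $g$ an admissible assignment determining it. Then $\chi^{(m)}$ holds at $f_m$.

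Thus (Q3) holds for $q$ iff $\chi$ is repeatable, which is decidable by assumption. ∎

By Theorem 2 and the two claims, a search for a finite quasimodel semi-decides satisfiability. Running both semi-decision procedures in parallel proves (2). ∎

We now verify the criterion for the standard logics. The consistency tests in the proof are semantic forms of known rules [16, 3, 14, 17].

**Theorem 8.** *For every standard logic $\mathbf L$, global $\mathbf L_{\mathcal C^2}$ satisfiability and global $\mathbf L_{\mathcal{ALCQIO}}$ satisfiability are decidable.*

*Proof.* We decide the repetition problem. Put $\chi$ in disjunctive normal form, treating modal subformulas as atoms, so that each disjunct fixes the value of every variable. By the pigeonhole principle, $\chi$ is repeatable iff some disjunct is. So assume that $\chi$ is a single disjunct. If it makes an exclusive variable true, it is not repeatable.

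Otherwise, let $V_m$ be the set of admissible assignments for $\chi^{(m)}$. The non-modal conjuncts fix a point $v_m\in V_m$, and the modal conjuncts give a set $\Gamma_m$ of literals over $V_m$. By Lemma 1(1) and 1(4), $\chi^{(m)}$ is admissibly satisfiable iff $\Gamma_m$ is consistent at $v_m$. Literals and arguments coming from $\chi_i$ are said to have *index* $i$.

Suppose there are $s$ shared and $k$ exclusive variables, and put $b=2^s(k+1)$.

**Claim 8.1.** *If a family of arguments and complements of arguments has empty intersection in $V_m$, then so does a subfamily involving at most $b$ indices.*

*Proof of Claim.* Fix an assignment $\sigma$ to the shared variables. Call $i$ *demanding* if the members of index $i$ cannot be satisfied together under $\sigma$ with all exclusive variables of index $i$ false.

If there are at least $k+1$ demanding indices, keep $k+1$ of them. Their members cannot all hold under $\sigma$, since an admissible assignment makes at most $k$ exclusive copies true.

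Otherwise, keep all demanding indices. Their members again cannot all hold under $\sigma$. If they could, we could reset the variables of every other index so as to satisfy its members without using an exclusive variable, and the whole family would hold.

Now take the union of the indices kept for the $2^s$ choices of $\sigma$. ∎

**Claim 8.2.** *If $\Gamma_m$ is inconsistent at $v_m$, then so is a subset involving at most $b+2$ indices.*

*Proof of Claim.* We consider each kind of standard logic.

*Unary boxes.* The boxes are independent, so fix one. Its *generators* are the arguments of its positive literals, together with $V_m$ if N is present. Close them under intersections if C is present, and then under supersets if M is present.

The conditions expressed by T, D, P and Q pass to subfamilies. So the literals are consistent iff this closure satisfies those of the four conditions that are present and contains no argument of a negative literal.

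Let $F,F'$ range over non-empty families of generators, which must be singletons if C is absent. A failure has one of the following forms.

- T is present, and some generator omits $v_m$.
- $\bigcap F\subseteq\beta$ and, if M is absent, $\beta\subseteq\alpha$ for all $\alpha\in F$. Here $\beta$ is the argument of a negative literal, or $\emptyset$ if P is present, or $V_m$ if Q is present.
- D is present, $\bigcap F\cap\bigcap F'=\emptyset$ and, if M is absent, $\alpha\cup\alpha'=V_m$ for all $\alpha\in F$ and $\alpha'\in F'$.

The first form involves one index. Each of the others consists of one empty intersection and of conditions that pass to non-empty subfamilies. Apply Claim 8.1. At most two further indices are needed to retain $\beta$ and to keep the families non-empty.

*CK.* For each value of the first argument, the operator is a separate box with M, C and N. So the previous case applies.

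*Coalition logic.* Call *$G$-set* any intersection formed from:

- arguments of positive literals whose coalitions are pairwise disjoint subsets of $G$, where the empty coalition may be repeated;
- complements of arguments of negative $[\mathit{Ag}]$-literals.

The intersection of the empty family is $V_m$. We show that the literals are consistent iff no $\mathit{Ag}$-set is empty and, for every $G$, no $G$-set is included in the argument of a negative $[G]$-literal.

These conditions are necessary, since the axioms force every $G$-set into $N_{[G]}$. For sufficiency, let $N_{[G]}$ consist of the supersets of $G$-sets when $G\ne\mathit{Ag}$. Let $N_{[\mathit{Ag}]}$ consist of the sets that meet the least $\emptyset$-set $Z$.

For disjoint $G,H$, the intersection of a $G$-set, an $H$-set and $Z$ is a $(G\cup H)$-set, and so is non-empty. This gives the axiom for disjoint coalitions when neither is $\mathit{Ag}$. Its remaining case and the other axioms are immediate. A positive $[\mathit{Ag}]$-argument meets $Z$ because their intersection is an $\mathit{Ag}$-set, while a negative one is disjoint from $Z$. The other literals hold by construction and by the second condition.

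A failure is thus a single empty intersection. Dropping members from the intersection that defines a $G$-set leaves a $G$-set, so Claim 8.1 applies again. ∎

Let $m\ge b+2$, and suppose that $\Gamma_{b+2}$ is consistent at $v_{b+2}$. Projection to any $b+2$ indices maps $V_m$ onto $V_{b+2}$ and sends $v_m$ to $v_{b+2}$. By Lemma 1(2), the literals of $\Gamma_m$ with those indices are consistent at $v_m$. By Claim 8.2, so is $\Gamma_m$.

Hence $\chi$ is repeatable iff $\Gamma_{b+2}$ is consistent at $v_{b+2}$. This is a finite test, and Theorem 7 applies. ∎

We finally show that finite axiomatisability alone does not suffice.

**Theorem 9.** *There is a finitely axiomatised non-iterative $\mathbf L$, with unary operators only, for which $\mathbf L_{\mathcal{ALCQIO}}$ satisfiability is undecidable, even without global axioms.*

*Proof.* Fix a deterministic two-counter machine whose halting problem on the initial counter values $(n,0)$, for $n\ge1$, is undecidable [21]. Take a box $\Box_j$ for each state $j$, and boxes $P_c,Z_c$ for each counter $c\in\{1,2\}$. The axioms are:

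- $Z_c\bot$ and $Z_cp\wedge P_{3-c}q\to Z_c(p\vee q)$;
- $\Box_j(p\wedge\neg q)\wedge P_cq\to\Box_{j'}(p\vee q)$, if $j$ increments $c$ and moves to $j'$;
- $\Box_j(p\vee q)\wedge P_cq\to\Box_{j'}(p\wedge\neg q)$ and $\Box_jp\wedge Z_cp\to\Box_{j''}p$, if $j$ decrements $c$ and moves to $j'$, or moves to $j''$ when $c$ is zero;
- $\neg\Box_{\mathrm{halt}}p$.

Given $n$, let $e$ be exclusive. Let $a_0,\dots,a_n$ be satisfiable, pairwise incompatible Boolean formulas in private variables. Put
$$\chi=P_2(e\wedge a_0)\wedge\bigwedge_{l=1}^nP_1(e\wedge a_l)\wedge\Box_{\mathrm{start}}\Big(e\wedge\bigvee_{l=1}^na_l\Big).$$

Suppose that the machine halts on $(n,0)$, and let $m$ exceed all counter values in the computation. Assume that $\chi^{(m)}$ holds at a world $w$ of an admissible model. The truth sets of the copies of the formulas $e\wedge a_l$ form an indexed family of pairwise disjoint sets. Call them *tokens*, of sort $2$ if $l=0$ and of sort $1$ otherwise. There are at least $m$ tokens of each sort.

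For each configuration $(j,n_1,n_2)$ of the computation, some union of $n_1$ tokens of sort $1$ and $n_2$ tokens of sort $2$ lies in $\mathcal N_{\Box_j}(w)$. This holds initially by $\chi_1$. For the induction step, let $p$ denote the current union. For an increment, let $q$ be an unused token of sort $c$. For a decrement, let $q$ be a used one. If counter $c$ is zero, the first two axioms give $Z_cp$. At the halting configuration we contradict the last axiom. So $\chi$ is not repeatable.

Suppose instead that the machine does not halt. Let $W$ have infinitely many points of each of two sorts. At every world:

- let $P_c$ hold of the singletons of sort $c$;
- let $Z_c$ hold of the sets with no point of sort $c$;
- let $\Box_j$ hold of the finite sets with $n_1$ points of sort $1$ and $n_2$ points of sort $2$, whenever $(j,n_1,n_2)$ occurs in the computation.

This frame validates the axioms. Interpret the $e^i$ as pairwise disjoint sets, each with $n$ points of sort $1$ and one point of sort $2$. Choose the private variables so that the copies of $e\wedge a_l$ denote the corresponding singletons. Then every $\chi^{(m)}$ holds, so $\chi$ is repeatable.

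Since $\chi$ has no shared variables, the reduction in the proof of Theorem 7 produces no global axiom. ∎

## 6. Discussion and Future Work

We have shown that, on constant domain neighbourhood models, decidability transfers from every non-iterative modal logic to its combinations with decidable languages that admit duplication. For global reasoning in $\mathcal{ALCQIO}$ and $\mathcal C^2$, the exact requirement is decidability of the repetition problem.

The upper bounds for $\mathcal{ALC}$ also apply to the varying domain semantics of [1]. Introduce a concept name $E$ for existence, with the global axiom $\neg(E\sqsubseteq\bot)$. Then conjoin $E$ to the left-hand sides of inclusions, to the fillers of existential restrictions, and to the arguments of modalised concepts.

Theorem 3 does not extend to axioms of modal depth two. The logic of two commuting S5 boxes is finitely axiomatised by axioms of at most that depth and is decidable. Its neighbourhood frames are relational, and its one-variable fragment on constant domains is the undecidable logic $\mathrm{S5}^3$ (see [10]).

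Theorem 8 depends on admitting all neighbourhood frames for the axioms. The axioms M, C and N define the normal logic K, for which the corresponding problem on relational frames is undecidable [12]. The two semantics differ because a filter on an infinite set need not be principal. Similarly, our frames for coalition logic are Pauly's playable effectivity frames, which on infinite sets are more general than those induced by games [22].

Two questions remain. The procedure of Theorem 7 comes with no complexity bound, and we do not know the complexity of global reasoning with counting for coalition logic. It would also be useful to have a syntactic condition on axioms that guarantees a decidable repetition problem.
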